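# LOCAL POLYNOMIAL SMOOTHERS USING LOG-CONCAVE KERNELS: A VARIANCE CRITERION FOR EVERY DEGREE AND DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unconditional bias and variance of local polynomial smoothers of any fixed degree and dimension, without ridging or truncation. The kernel may be any log-concave density with its mode at the point of estimation. The design density and error variance are bounded, and are continuous and positive at that point. Let $e^{-H(s)}$ be the probability that every design point has less than $e^{-s}$ times the maximal kernel weight. As the kernel concentrates and the effective sample size grows, the first order variance expansion for a smooth regression function holds if $\inf_{s\ge1}H(s)/s$ has lower limit above $1/2$. The variance tends to infinity if the upper limit is below $1/2$. The bias expansion holds under a much weaker condition. The proofs rest on a tail bound, sharp up to logarithms, for multivariate Lagrange interpolation at random nodes. The results are applied to beta, Dirichlet, product beta and gamma kernels, including at boundary points.

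*Key words and phrases:* Asymmetric kernels, Lagrange interpolation, local polynomial smoother, log-concavity, sparse design, unconditional variance.

## 1. Introduction

The bias and variance of a local polynomial smoother are usually computed conditionally on the design, as in Ruppert and Wand (1994). Averaging over the design is delicate. A few nearly coincident points in an otherwise empty region can make the fit very unstable, and Seifert and Gasser (1996) showed that the unconditional variance is infinite for compact kernels. Fan (1993) avoided the difficulty by perturbing the denominator of the estimator. For local linear smoothing with a kernel of fixed shape, Hall and Marron (1997) determined how much shrinkage is needed, and showed that many infinitely supported kernels need none.

Chen (2002) proposed beta and gamma kernels, whose support is that of the curve. His Theorem 1 gives bias and variance expansions for the univariate local linear smoother when the bandwidth $b$ satisfies $nb^2\to\infty$. Genest and Ouimet (2025) stated the corresponding expansions for Dirichlet kernels on the $d$-dimensional simplex under $nb^{d/2}\to\infty$. Both papers treat degree one. Neither bounds the contribution of nearly singular designs to the expectations.

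This paper gives a criterion that covers every degree, every dimension and every log-concave kernel with its mode at the point of estimation. Apart from a critical case, it decides whether the variance expansion is true or the variance diverges. The criterion involves only the kernel and the design, so raising the degree never moves the threshold. For beta kernels and a positive continuous design density, $nb\ge C_0$ replaces $nb^2\to\infty$, and we find the sharp constant at fixed interior points. We also correct the boundary constants in Chen's theorem.

The main obstacle arises when both the degree $p$ and the dimension exceed one. Expected risks of least squares are commonly controlled by small-ball probabilities, as in Mourtada (2022). A polynomial of degree $p$ can be smaller than $\varepsilon$ on a set of measure $\varepsilon^{1/p}$, which is too weak to locate the threshold. We show instead that Lagrange polynomials at random nodes exceed $t$ with probability $1/t$, up to logarithms, whatever the degree and dimension. To our knowledge this bound and the criterion are new.

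Section 2 states the main theorem. Section 3 applies it to beta and Dirichlet kernels, and Section 4 to gamma kernels. Section 5 proves the interpolation bound. The main theorem is proved in the Appendix.

## 2. Log-concave kernel based local polynomial smoothers

Let $\mathcal S\subset\mathbb R^d$ be closed and convex with nonempty interior, and let $X_1,\dots,X_n$ be independent with density $f$ on $\mathcal S$. We observe

$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n.$$

Given the design, the $\epsilon_i$ are uncorrelated, with mean zero and variances $\sigma^2(X_i)$.

Fix a degree $p\ge1$ and put $N=\binom{p+d}{d}$. The point $x\in\mathcal S$ may depend on $n$. The kernel $K$, which also depends on $n$, is a log-concave probability density that vanishes off $\mathcal S$ and is largest at $x$. The smoother is $\hat m(x)=\hat Q(x)$, where $\hat Q$ minimizes

$$\sum_{i=1}^n\{Y_i-Q(X_i)\}^2K(X_i)$$

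over polynomials of degree at most $p$. If the minimizer is not unique we set $\hat m(x)=0$.

Let $\Sigma$ be the covariance matrix of $K$, and put

$$h=(\operatorname{tr}\Sigma)^{1/2},\qquad \nu=n(\det\Sigma)^{1/2},\qquad A=\int K^2.$$

The effective sample size $\nu$ is of the same order as $n/A$. We assume that, as $n\to\infty$,

$$\begin{cases}\text{(i) } x\to x_*;\ f\text{ and }\sigma^2\text{ are bounded, and are continuous and positive at }x_*;\\ \text{(ii) } m\in C^{p+1}(\mathcal S),\text{ with bounded derivatives of order }p+1;\\ \text{(iii) } h\to0\text{ and }\nu\to\infty.\end{cases}\tag{2.1}$$

Continuity is relative to $\mathcal S$. Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

The equivalent kernel $K^*$ is the unique product of $K$ and a polynomial of degree at most $p$ such that $\int K^*Q=Q(x)$ for all $Q$ of degree at most $p$. Define

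$$B=\sum_{|\alpha|=p+1}\frac{\partial^\alpha m(x)}{\alpha!}\int(t-x)^\alpha K^*(t)\,dt,\qquad V=\int (K^*)^2.$$

Then $B=O(h^{p+1})$ and $V\asymp A$. Sparseness of the design is measured by

$$H(s)=-n\log P\{K(X_1)<e^{-s}K(x)\}\in[0,\infty]$$

and the two indices

$$\rho_n=\inf_{s\ge1}\frac{H(s)}{s},\qquad \tau_n=\inf_{s\ge1}\frac{H(s)}{\log(1+s)}.$$

All moments below are unconditional. The variance is taken to be infinite when the second moment is.

**THEOREM 1.** *Assume (2.1).*

*(a) If $\tau_n\to\infty$, then $\hat m(x)$ has a finite mean for large $n$, and*

$$\operatorname{Bias}\{\hat m(x)\}=B+o(h^{p+1}).\tag{2.2}$$

*(b) If $\liminf\rho_n>1/2$, then (2.2) holds and*

$$\operatorname{Var}\{\hat m(x)\}=\frac{\sigma^2(x)V}{nf(x)}\{1+o(1)\}.\tag{2.3}$$

*(c) If $\limsup\rho_n<1/2$, then $\operatorname{Var}\{\hat m(x)\}\to\infty$. Moreover, fix $\rho\in(0,1/2)$. For all large $n$, the variance is infinite whenever $\liminf_{s\to\infty}H(s)/s<\rho$.*

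*Remark.* Since $x$ may move with $n$, there is no need to separate interior from boundary points. If $P\{K(X_1)=0\}>0$, then $H$ is bounded, and (c) gives the infinite variance phenomenon of Seifert and Gasser (1996) for every $p$ and $d$. The theorem does not decide the case $\rho_n\to1/2$, and the condition in (a) is only claimed to be sufficient.

When $d=1$, let $\pi_{p+1}$ be the monic orthogonal polynomial of degree $p+1$ for the weight $K$. Then $\int K^*\pi_{p+1}=0$, while $(t-x)^{p+1}-\pi_{p+1}(t)$ has degree at most $p$. Hence

$$B=-\frac{\pi_{p+1}(x)}{(p+1)!}\,m^{(p+1)}(x).\tag{2.4}$$

## 3. Asymptotic properties using beta and Dirichlet kernels

In this section $\mathcal S$ is compact, $f$ and $\sigma^2$ are continuous and positive on $\mathcal S$, and (2.1)(ii) holds. By passing to subsequences, we may allow any sequence of points $x$.

First let $\mathcal S$ be the unit simplex, and write $t_0=1-t_1-\dots-t_d$. The Dirichlet kernel, which is the beta kernel when $d=1$, satisfies

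$$K(t)\propto\prod_{j=0}^dt_j^{x_j/b},\qquad \log\frac{K(x)}{K(t)}=\frac{D_x(t)}b,\qquad D_x(t)=\sum_{j=0}^dx_j\log\frac{x_j}{t_j}.$$

The Dirichlet covariance formula gives $h^2\le Cb$ and

$$\nu\asymp nb^{d/2}\prod_{j=0}^d(x_j+b)^{1/2}.$$

For $d=1$ define

$$\gamma(x)=\inf_{y>0}\frac{-\log P\{D_x(X_1)>y\}}{y}.\tag{3.1}$$

**COROLLARY 1.** *Let $b\to0$ and $\nu\to\infty$. For every degree $p$ the following hold.*

*(a) The expansion (2.2) is valid.*

*(b) The expansion (2.3) is valid if $d\ge2$. It is valid for $d=1$ if $nb\ge C_0$, where $C_0$ depends only on $f$.*

*(c) Let $d=1$. For fixed $x\in(0,1)$ and small $b$, we have $\rho_n=nb\gamma(x)$ with $0<\gamma(x)<\infty$. For the uniform design, $\rho_n=nb/\max(x,1-x)$ for all $x$ and $b$.*

PROOF. For any fixed $R$, uniformly in $x$,

$$\begin{aligned}\operatorname{vol}\{D_x\le y\}&\ge c_R\,y^{d/2}\prod_{j=0}^d(x_j+y)^{1/2}&&(0<y\le R),\\ \operatorname{vol}\{D_x>y\}&\le Ce^{-y}&&(y>0).\end{aligned}\tag{3.2}$$

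For the first bound it suffices to take $y\le1$. Relabel so that $x_0$ is the largest coordinate. Since $D_x(t)\le\sum_j(t_j-x_j)^2/t_j$, the set $\{D_x\le y\}$ contains the box

$$x_j\le t_j\le x_j+c\{y(x_j+y)\}^{1/2},\qquad 1\le j\le d.$$

For the second bound, the function $\psi(t)=\prod_jt_j^{x_j}$ is concave. With $a=e^{-y}$, the set $\{D_x\le y\}=\{\psi\ge a\psi(x)\}$ therefore contains $ax+(1-a)\mathcal S$.

Now $H(s)\ge nP\{D_x(X_1)\le bs\}$. For $1\le s\le1/b$, (3.2) gives $H(s)\ge c\nu s^{d/2}$, and also $H(s)\ge cnbs$ when $d=1$. For $y\ge1$ it gives

$$P\{D_x(X_1)>y\}\le\min(1-c,Ce^{-y}),$$

so $H(s)\ge cnbs$ for $s\ge1/b$. Since $\nu\le Cnb^{d/2}$, we obtain $\tau_n\ge c\nu$ for every $d$. We also obtain $\rho_n\ge c\nu$ for $d\ge2$ and $\rho_n\ge cnb$ for $d=1$. This proves (a) and (b).

For (c), note that $\rho_n/(nb)$ is the infimum in (3.1) restricted to $y\ge b$. At fixed interior $x$, the ratio in (3.1) is finite and tends to infinity as $y\to0$, by (3.2). The restriction therefore has no effect for small $b$.

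Finally, let the design be uniform and, by symmetry, let $x\ge1/2$. The function $\psi^{1/x}=t(1-t)^{(1-x)/x}$ is concave, so the preceding argument gives $P\{D_x(X_1)>y\}\le e^{-y/x}$. Conversely, $D_x(t)\ge x\log(1/t)-\log2$ shows that this probability is at least $e^{-(y+\log2)/x}$. The restricted infimum is thus $1/x$. ∎

For the uniform design on $[0,1]$, the variance expansion thus holds or fails according as $nb$ stays above or below $\max(x,1-x)/2$ by a fixed margin. In particular, the condition $nb^{d/2}\to\infty$ of Genest and Ouimet (2025) is sufficient at fixed interior points when $d\ge2$, but not when $d=1$.

For $d=1$ we have $h\asymp[b\{x(1-x)+b\}]^{1/2}$. Choosing $b$ at each $x$ so that $h\asymp n^{-1/(2p+3)}$ gives $nb\to\infty$. The mean square error is then $O(n^{-(2p+2)/(2p+3)})$ uniformly on $[0,1]$.

For $p=1$, (2.4) with the quadratic Jacobi polynomial gives

$$B=\frac{b\{(1+12b)x(1-x)-2b\}}{2(1+3b)(1+4b)}\,m''(x).$$

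Also $K^*(t)=K(t)\{1+(x-\mu)(t-\mu)/h^2\}$, where $\mu=(x+b)/(1+2b)$. If $x(1-x)/b\to\infty$, then $V/A\to1$ and we recover the constants of Chen (2002). If $x/b\to\kappa<\infty$, the rescaled kernel converges to a gamma density, and (4.1) below yields

$$B=\tfrac12(\kappa-2)b^2m''(x)+o(b^2),\qquad \frac VA\to\frac{\kappa+5/2}{\kappa+1}.$$

Chen's theorem has $\kappa+2$ and $1$ in these places, so its boundary constants need correction.

With unequal bandwidths the threshold matters in every dimension. Let $\mathcal S=[0,1]^d$ with $d\ge2$, and let $K$ be a product of beta kernels with bandwidths $b_1\le\dots\le b_d$. Let $\rho_{n,1}$ be the index $\rho_n$ computed from the first kernel and the first marginal of $f$.

**COROLLARY 2.** *Let $b_d\to0$ and $\nu\to\infty$. Then (2.2) holds. If $\liminf\rho_{n,1}>1/2$, then (2.3) holds. If $\limsup\rho_{n,1}<1/2$, the variance tends to infinity.*

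PROOF. Put $\lambda_j=D_{x_j}(X_{1j})/b_j$, so that $H(s)=-n\log P(\sum_j\lambda_j>s)$. Clearly $\rho_n\le\rho_{n,1}$, which gives the last assertion. Also $\nu\le Cn(b_1b_2)^{1/2}$, so $nb_2\to\infty$.

The design is comparable to the uniform one, and we may apply (3.2) to each event $\{\lambda_j\le s/d\}$. This gives

$$H(s)\ge c_R\nu s^{1/2}\quad(1\le s\le R/b_1),\qquad H(s)\ge c_R\nu s\quad(1\le s\le R/b_2).$$

For large $R$ and $s\ge R/b_1$, the bound $P(\sum_j\lambda_j>s)\le Ce^{-b_1s/d}$ gives $H(s)\ge cnb_1s\ge c\nu s^{1/2}$. Hence $\tau_n\to\infty$.

Suppose that $\rho_{n,1}\ge\rho>1/2$, and choose $\delta\in(0,1)$ with $(1-\delta)^2\rho>1/2$. It remains to bound $H(s)$ for $s\ge R/b_2$. Put

$$a'=P\{\lambda_1>(1-\delta)s\}\le a=e^{-\rho(1-\delta)s/n}.$$

Comparison with the uniform design gives

$$P\Big(\sum_j\lambda_j>s\Big)\le a'+(1-a')\zeta,\qquad \zeta=Ce^{-\delta b_2s/d}.$$

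Since $nb_2\to\infty$, we have $\zeta\le\delta a$ for large $R$ and $n$. The probability is then at most $a+\delta a(1-a)\le a^{1-\delta}$. Thus $H(s)\ge(1-\delta)^2\rho s$, and Theorem 1(b) applies. ∎

## 4. Asymptotic properties using gamma kernels

Let $\mathcal S=[0,\infty)$ and $K(t)\propto t^{x/b}e^{-t/b}$. Now

$$D_x(t)=x\log(x/t)-x+t,\qquad h^2=b(x+b),\qquad \nu=nh.$$

With $\kappa=x/b$, (2.4) becomes

$$B=(-1)^pb^{p+1}\mathcal L_{p+1}^{(\kappa)}(\kappa)\,m^{(p+1)}(x),$$

where $\mathcal L_{p+1}^{(\kappa)}$ is the generalized Laguerre polynomial. For $p=1$ we have $K^*(t)=K(t)(2\kappa+2-t/b)/(\kappa+1)$. Since $K^2/A$ is the gamma density with shape $2\kappa+1$ and scale $b/2$,

$$B=\tfrac12b(x-2b)m''(x),\qquad V=\frac{\kappa+5/2}{\kappa+1}A.\tag{4.1}$$

Chen (2002) assumed that $f$ is bounded away from zero on $\mathcal S$, which no probability density on the half-line can satisfy. The tail of $f$ turns out to be decisive.

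**COROLLARY 3.** *Assume (2.1). For every degree $p$ the following hold.*

*(a) If $EX_1^a<\infty$ for some $a>0$, then (2.2) is valid.*

*(b) If $Ee^{aX_1}<\infty$ for some $a>0$, there is a constant $C_0$ such that (2.3) is valid when $nb\ge C_0$. For fixed $x>0$ and small $b$, $\rho_n=nb\gamma(x)$, with $\gamma$ defined by (3.1).*

*(c) If $Ee^{aX_1}=\infty$ for all $a>0$, then the variance is infinite for all large $n$.*

PROOF. We have $D_x(t)\le(t-x)^2/t$, and $f$ is bounded below near $x_*$. So there is $y_0>0$ such that

$$P\{D_x(X_1)\le y\}\ge c\{y(x+y)\}^{1/2},\qquad y\le y_0.$$

Thus $H(s)\ge c\max(\nu s^{1/2},nbs)$ for $1\le s\le y_0/b$.

If $D_x(t)>y$, then $t>y$ or $t<xe^{-y/x}$. Hence, for $y\ge y_0$,

$$P\{D_x(X_1)>y\}\le\min\{1-c,\ P(X_1>y)+Ce^{-cy}\}.$$

In case (a) this gives $H(s)\ge cn\log(2+bs)$ for $s\ge y_0/b$. As $\log(1+s)\le Cb^{-1/2}\log(2+bs)$, we get $\tau_n\ge c\nu$. In case (b) it gives $\rho_n\ge cnb$, and the identity for $\rho_n$ follows as in Corollary 1.

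In case (c), $\liminf_{y\to\infty}\{-\log P(X_1>y)\}/y=0$. Since $D_x(t)\ge t/2-x\log2$, we get $\liminf_{s\to\infty}H(s)/s=0$. ∎

Under a lognormal or Pareto-type design, the smoother therefore has the expected bias but infinite variance. This is compatible with Section 5 of Chen (2002), which shows that the variance *given the design* is almost surely finite.

## 5. Finite sample behaviour of the weights

Let $\phi(u)\in\mathbb R^N$ list the monomials of degree at most $p$, beginning with $1$. For nodes $z=(z_1,\dots,z_N)$ put

$$\Delta(z)=\det\{\phi(z_1),\dots,\phi(z_N)\}.$$

When $\Delta(z)\ne0$, let $\ell_1,\dots,\ell_N$ be the Lagrange polynomials, so that $\ell_i(z_j)=\delta_{ij}$. Put $\Lambda(z)=\max_i\|\ell_i\|$, where $\|\cdot\|$ is the Euclidean norm of the coefficients.

A classical consequence of Cramer's rule and the Cauchy–Binet formula, going back to Jacobi, is the following (see Ben-Tal and Teboulle (1990)). A least squares fit with weights $k_i$ is an average of the interpolants through its $N$-point subsets $I$, with weights proportional to $\Delta(z_I)^2\prod_{i\in I}k_i$. The smoother is therefore governed by the tail of $\Lambda$.

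**THEOREM 2.** *Let $d,p\ge1$.*

*(a) There is $C=C(d,p)$ such that, for $R\ge1$ and $t\ge2$,*

$$\operatorname{vol}\{z:\max_j|z_j|\le R,\ \Lambda(z)>t\}\le CR^{dN}\frac{(\log t)^p}{t}.$$

*(b) For each open ball $O\subset\mathbb R^d$ there are $c,C,t_0>0$ such that, for $t\ge t_0$,*

$$\operatorname{vol}\{z\in O^N:\ |\ell_1(0)|\ge ct,\ \Lambda(z)\le Ct\}\ge c/t.$$

PROOF. Point evaluations span the dual of the polynomial space. So any linearly independent family of functionals can be completed to a basis by point evaluations. In particular $\Delta$ is a nonzero polynomial, and so is the polynomial $\Delta_i$ obtained by replacing $z_i$ with $0$.

(a) Since $\Lambda(z)\le\Lambda(z/R)$, we may take $R=1$. Fix a unit vector $\theta$, and let

$$\Theta_{ji}=\partial_\theta\ell_i(z_j).$$

This is the matrix of the operator $\partial_\theta$ in the Lagrange basis. Hence $(\Theta^r)_{ii}=\partial_\theta^r\ell_i(z_i)$. Moreover $\Theta$ is nilpotent, so $\det(I-y\Theta)=1$. Write $\Theta_J$ for the principal submatrix indexed by $J$. Cramer's rule gives

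$$\sum_{r\ge0}y^r\partial_\theta^r\ell_i(z_i)=\{(I-y\Theta)^{-1}\}_{ii}=\sum_{J\not\ni i}(-y)^{|J|}\det\Theta_J.$$

Finitely many directions determine all homogeneous polynomials of degree at most $p$. Taylor expansion of $\ell_i$ at $z_i$ therefore shows that

$$\Lambda(z)\le C\Big(1+\max_\theta\max_{1\le|J|\le p}|\det\Theta_J|\Big),\tag{5.1}$$

where $\theta$ runs over a fixed finite set.

We next identify each minor as a Jacobian. Let $a_i=\ell_i(0)=\Delta_i/\Delta$, and let $y_j$ be the coordinate of $z_j$ along $\theta$. Differentiating the interpolation conditions gives $\partial\ell_i/\partial y_j=-\Theta_{ji}\ell_j$. Thus, almost everywhere,

$$\frac{\partial\log|a_i|}{\partial y_j}=-a_j\Theta_{ji}a_i^{-1}.$$

The diagonal factors cancel in a principal minor. So $|\det\Theta_J|$ is the absolute Jacobian of the map

$$(y_j)_{j\in J}\longmapsto(\log|a_i|)_{i\in J},$$

with all other coordinates fixed.

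Let $r=|J|$. A regular preimage of a point $(\xi_i)_{i\in J}$ is a nondegenerate solution of one of the $2^r$ systems

$$\Delta_i=\pm e^{\xi_i}\Delta,\qquad i\in J.$$

These equations have degree at most $pr$ in the $r$ unknowns. By Bézout's theorem there are at most $2^r(pr)^r$ regular preimages. Let $E_L$ be the part of $\{\max_j|z_j|\le1\}$ on which $|\log|a_i||\le L$ for all $i$. The area formula, followed by integration over the other coordinates, gives

$$\int_{E_L}|\det\Theta_J|\,dz\le CL^r.$$

Outside $E_L$, one of $\Delta,\Delta_1,\dots,\Delta_N$ has modulus at most $Ce^{-L}$. On a bounded convex set, a fixed nonzero polynomial has modulus at most $\varepsilon$ on a set of volume at most $C\varepsilon^c$ (Carbery and Wright (2001)). Markov's inequality now yields

$$\operatorname{vol}\{\max_j|z_j|\le1,\ |\det\Theta_J|>t\}\le CL^r/t+Ce^{-cL}.$$

Take $L$ to be a large multiple of $\log t$ and use (5.1).

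(b) Put $Q(u)=\Delta(u,z_2,\dots,z_N)$, so that $\ell_1=Q/Q(z_1)$. By the first paragraph, $Q(0)$ and $\partial_\theta Q(z_2)$ are nonzero polynomials in $(z_2,\dots,z_N)$. Choose a closed ball in $O^{N-1}$ on which both are bounded away from zero.

Since $Q(z_2)=0$, the implicit function theorem shows that

$$\operatorname{vol}\{z_1\in O:\ 1/t\le|Q(z_1)|\le2/t\}\ge c/t$$

for large $t$, uniformly on that ball. At such nodes $|\ell_1(0)|\ge ct$. Also $|\Delta|\ge1/t$, so $\Lambda\le Ct$ by Cramer's rule. ∎

Theorem 2 suggests where the constant $1/2$ comes from. When all but $N$ points have relative weight below $e^{-s}$, the smoother imitates interpolation until $\Lambda$ reaches about $e^{s/2}$. A $1/t$ tail cut off there has second moment about $e^{s/2}$, while such designs have probability about $e^{-H(s)}$. The Appendix turns this into a proof.

## Appendix

### A.1 Standardization

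Put

$$U_i=\Sigma^{-1/2}(X_i-x),\qquad k(u)=\frac{K(x+\Sigma^{1/2}u)}{K(x)},\qquad \lambda=-\log k,\qquad L_s=\{\lambda\le s\}.$$

The function $\lambda$ is convex and nonnegative, with $\lambda(0)=0$.

**LEMMA 1.** *With constants depending only on $d$, we have $K(x)\asymp(\det\Sigma)^{-1/2}$ and $L_s\subset\{|u|\le Cs\}$ for $s\ge1$, and $L_1$ contains a ball of radius $c$.*

PROOF. A log-concave density with mean zero and identity covariance is at most $C$ everywhere, and at least $c$ on $\{|u|\le1/9\}$ (Lovász and Vempala (2007), Theorem 5.14). This gives the first assertion, and $\int k\le C$. It also shows that $L_{s_1}$ contains a ball of radius $1/9$ for some constant $s_1\ge1$.

The convex set $L_{s_1}$ has volume at most $Ce^{s_1}$, hence bounded diameter, and it contains $0$. By convexity, $L_1\supset s_1^{-1}L_{s_1}$, and $L_s\subset(s/s_1)L_{s_1}$ for $s\ge s_1$. ∎

Let $\omega(u)=(1+|u|)^{p+1}$. By Lemma 1, $k\omega^2$ is bounded and has bounded integral. Summing over unit shells of $\lambda$ gives, for each fixed integer $j\ge1$,

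$$\int_{\lambda>s}(k\omega^2)^j\,du\le Cs^Ce^{-js},\qquad s\ge1.\tag{A.1}$$

The matrices $\Omega_j=\int k^j\phi\phi^T$, $j=1,2$, have eigenvalues in $[c,C]$. With $e_1$ the first unit vector,

$$K^*(x+\Sigma^{1/2}u)=(\det\Sigma)^{-1/2}k(u)\,e_1^T\Omega_1^{-1}\phi(u).$$

Consequently

$$V/n=\nu^{-1}e_1^T\Omega_1^{-1}\Omega_2\Omega_1^{-1}e_1\asymp\nu^{-1}\asymp A/n.\tag{A.2}$$

The density of $U_i$ is $(\nu/n)f(x+\Sigma^{1/2}u)$. It is at most $C\nu/n$ everywhere, and at least $c\nu/n$ on $L_1$ for large $n$. In particular

$$H(s)\ge c\nu,\qquad s\ge1.\tag{A.3}$$

Write $k_i,\phi_i,\omega_i$ for values at $U_i$, and let $\Gamma=\sum_ik_i\phi_i\phi_i^T$. When $\Gamma$ is invertible,

$$\hat m(x)=\sum_iw_iY_i,\qquad w_i=k_ie_1^T\Gamma^{-1}\phi_i,$$

and $\sum_iw_iQ(U_i)=Q(0)$ for every $Q$ of degree at most $p$. Put $W=\sum_i|w_i|\omega_i$.

### A.2 Sparse designs

Suppose that $k(U_1)>0$ almost surely, as is the case when $\tau_n>0$. Fix $\varepsilon\in(0,1)$, and put $j_0=\lceil2/\varepsilon+6\rceil$ and $M=(j_0+1)N$. Let $T$ be the least integer $s\ge1$ for which $L_s$ contains at least $M$ of the $U_i$. Set

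$$\eta_1=1,\qquad \eta_s=\exp\{-(1-2M/n)H(s-1)\}\quad(s\ge2).$$

**LEMMA 2.** *For large $n$, all integers $s\ge1$ and $1\le q\le4$,*

$$E(W^q;T=s)\le C(\nu s)^Ce^{(q-1)(1/2+2\varepsilon)s}\eta_s.$$

PROOF. Write $\lesssim$ for an inequality up to a factor $C(\nu s)^C$. For $0\le r\le M$ and measurable $\psi\ge0$, we claim that

$$E\Big\{\sum_{i_1,\dots,i_r\text{ distinct}}\psi(U_{i_1},\dots,U_{i_r});\ T=s\Big\}\lesssim\eta_s\int\psi.\tag{A.4}$$

For $s=1$ this follows from the density bound. For $s\ge2$, the event $T=s$ forces fewer than $M$ of the other $n-r$ points to lie in $L_{s-1}$. That event is independent of the selected points. With $G=P(U_1\notin L_{s-1})$, its probability is at most

$$\sum_{j<M}\{n(1-G)\}^jG^{n-2M}\lesssim\eta_s,$$

because $n(1-G)\le C\nu s^d$. This proves (A.4).

On $\{T=s\}$, let $Z$ be the minimum of $\Lambda$ over the $N$-point subsets of the design in $L_s$. Let $\Lambda^*$ be its maximum over those in $L_{8s}$. Put

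$$F=\sum_ik_i\omega_i^2,\qquad F'=\sum_{U_i\notin L_{8s}}k_i\omega_i^2,\qquad \Xi=\max(1,Z,F,e^{8s}F').$$

If $Z>t$, there are $j_0+1$ disjoint $N$-point subsets in $L_s$, each with $\Lambda>t$. By (A.4), Lemma 1 and Theorem 2(a),

$$P(Z>t,\ T=s)\lesssim\eta_s\{(\log t)^p/t\}^{j_0+1},\qquad t\ge2.$$

Next expand $F^{j_0}$ and $(F')^{j_0}$ into sums over distinct indices, and apply (A.4) and (A.1). Together these estimates give

$$E(\Xi^{j_0};T=s)\lesssim\eta_s.\tag{A.5}$$

We now bound $W$ in two ways. Let $\Gamma'$ and $w_i'$ be the matrix and weights formed from the points in $L_{8s}$ alone. Expanding a polynomial in the Lagrange basis of the subset that attains $Z$ shows that

$$\|\Gamma^{-1}\|\le\|\Gamma'^{-1}\|\le Ne^sZ^2.$$

Since $\sum_iw_i^2/k_i=e_1^T\Gamma^{-1}e_1$, the Cauchy–Schwarz inequality gives

$$W\le(e_1^T\Gamma^{-1}e_1)^{1/2}F^{1/2}\le Ce^{s/2}\Xi^{3/2}.\tag{A.6}$$

For the second bound, Jacobi's representation in Section 5 gives $\sum_i|w_i'|\omega_i\le Cs^{p+1}\Lambda^*$. Also

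$$\|\Gamma^{-1}-\Gamma'^{-1}\|\le\|\Gamma^{-1}\|\,\|\Gamma-\Gamma'\|\,\|\Gamma'^{-1}\|\le Ce^{2s}Z^4F'.$$

The points outside $L_{8s}$ contribute at most $Ce^sZ^2F'$ to $W$. Hence

$$W\le Cs^{p+1}\Lambda^*+Ce^{2s}Z^4FF'+Ce^sZ^2F'\le Cs^{p+1}\Lambda^*+Ce^{-6s}\Xi^6.\tag{A.7}$$

If $\Xi>e^{\varepsilon s}$, then (A.6) gives $W^q\le C\Xi^{q/(2\varepsilon)+3q/2}\le C\Xi^{j_0}$, and (A.5) applies.

If $\Xi\le e^{\varepsilon s}$, put $t=e^{(1/2+2\varepsilon)s}$. Then (A.6) and (A.7) give

$$W\le Cs^{p+1}\{1+\min(\Lambda^*,t)\}.$$

Bound the maximum defining $\Lambda^*$ by a sum over subsets. By (A.4) and Theorem 2(a),

$$E\{\min(\Lambda^*,t)^q;T=s\}\lesssim\eta_s\int_{L_{8s}^N}\min(\Lambda,t)^q\,dz\lesssim\eta_st^{q-1}(1+\log t)^{p+1}.$$

Since $\log t\le3s$, the lemma follows. ∎

### A.3 Proof of Theorem 1(a) and (b)

Let $r_i$ be the remainder at $X_i$ in the Taylor expansion of $m$ of degree $p$ about $x$. Then $|r_i|\le Ch^{p+1}\omega_i$. Put

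$$g=\sum_ik_i\phi_ir_i,\qquad \Psi=\sum_ik_i^2\sigma^2(X_i)\phi_i\phi_i^T.$$

The conditional bias and variance are

$$\beta=e_1^T\Gamma^{-1}g,\qquad v=e_1^T\Gamma^{-1}\Psi\Gamma^{-1}e_1.$$

They satisfy $|\beta|\le Ch^{p+1}W$ and $v\le CW^2$.

Let $r_*(u)$ be the Taylor term of degree $p+1$, evaluated at $x+\Sigma^{1/2}u$. Continuity at $x_*$ on bounded sets of $u$, together with (A.1) for the tails, gives

$$\nu^{-1}E\Gamma=f(x)\Omega_1+o(1),\qquad \nu^{-1}E\Psi=f(x)\sigma^2(x)\Omega_2+o(1),$$

$$\nu^{-1}Eg=f(x)\int k\phi r_*\,du+o(h^{p+1}).$$

Thus $\bar\beta=e_1^T(E\Gamma)^{-1}Eg$ equals $B+o(h^{p+1})$, and is $O(h^{p+1})$.

The entries of $\Gamma$, $\Psi$ and $g/h^{p+1}$ are sums of independent bounded terms, with total variance $O(\nu)$. For a small constant $c_0$, let

$$\mathcal E=\{\|\Gamma-E\Gamma\|>c_0\nu\}.$$

Bernstein's inequality gives $P(\mathcal E)\le Ce^{-c\nu}$. Off $\mathcal E$ we have $\|\Gamma^{-1}\|\le C/\nu$. The identity

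$$\beta-\bar\beta=e_1^T\Gamma^{-1}\{g-Eg-(\Gamma-E\Gamma)(E\Gamma)^{-1}Eg\}$$

then yields

$$E\{(\beta-\bar\beta)^2;\mathcal E^c\}\le Ch^{2p+2}/\nu.\tag{A.8}$$

Further, $\nu v1_{\mathcal E^c}$ is bounded in $L^2$. It differs from $\sigma^2(x)e_1^T\Omega_1^{-1}\Omega_2\Omega_1^{-1}e_1/f(x)$ by $o_P(1)$. By uniform integrability and (A.2),

$$E(v;\mathcal E^c)=\frac{\sigma^2(x)V}{nf(x)}\{1+o(1)\}.\tag{A.9}$$

It remains to treat $\mathcal E$. For $q=1,2$, Lemma 2 and the Cauchy–Schwarz inequality give

$$E(W^q;\mathcal E,\ T=1)\le\{E(W^{2q};T=1)P(\mathcal E)\}^{1/2}\le Ce^{-c\nu}.\tag{A.10}$$

In case (a), take $\varepsilon=1/2$. For $s\ge2$, (A.3) gives $H(s-1)\ge\max(c\nu,\tau_n\log s)$. Lemma 2 with $q=1$ therefore shows that, for large $n$,

$$E(W;T\ge2)\le C\nu^Ce^{-c\nu}\sum_{s\ge2}s^{C-\tau_n/4}\le Ce^{-c\nu}.$$

Hence $EW<\infty$, so $\hat m(x)$ is integrable, and $E(W;\mathcal E)\le Ce^{-c\nu}$. With (A.8) this gives $E\beta=\bar\beta+o(h^{p+1})$, which is (2.2).

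In case (b), we have $H(s)\ge\max(c\nu,s/2)$ for large $n$. So $\tau_n\to\infty$, and (a) applies. Choose $\varepsilon,\delta>0$ such that, for large $n$,

$$(1-2M/n-\delta)\rho_n\ge1/2+3\varepsilon.$$

Then $\eta_s\le Ce^{-c\nu}e^{-(1/2+3\varepsilon)s}$ for $s\ge2$. Lemma 2 with $q=2$ gives

$$E(W^2;T\ge2)\le C\nu^Ce^{-c\nu}\sum_{s\ge2}s^Ce^{-\varepsilon s}\le Ce^{-c\nu}.$$

With (A.10), this shows that $E(W^2;\mathcal E)\le Ce^{-c\nu}$. Thus (A.8) and (A.9) remain true without the restriction to $\mathcal E^c$. Finally,

$$\operatorname{Var}\{\hat m(x)\}=Ev+\operatorname{Var}\beta,\qquad \operatorname{Var}\beta\le E(\beta-\bar\beta)^2=o(1/\nu).$$

This proves (2.3). ∎

### A.4 Proof of Theorem 1(c)

The construction is a quantitative version of the mechanism identified by Seifert and Gasser (1996). Fix $\rho\in(0,1/2)$ and put $\varepsilon=(1/2-\rho)/2$. We show that, for large $n$,

$$s\ge1\ \text{ and }\ H(s)\le\rho s\quad\Longrightarrow\quad\operatorname{Var}\{\hat m(x)\}\ge ce^{\varepsilon s}.\tag{A.11}$$

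By (A.3), any such $s$ is at least $c\nu$. Both assertions of (c) therefore follow from (A.11).

By Lemma 1, $L_1$ contains a ball $O$ from a fixed finite family, so the constants of Theorem 2(b) can be chosen independently of $n$. Put $t=e^{(1/2-\varepsilon)s}$. For $I=\{i_1<\dots<i_N\}$, let $\mathcal F_I$ be the event that

1. $(U_{i_1},\dots,U_{i_N})$ lies in the set described in Theorem 2(b);
2. $U_i\notin L_s$ for every $i\notin I$;
3. $F_I=\sum_{i\notin I}k_i\omega_i^2\le e^{-(1-\varepsilon)s}$.

These events are disjoint. The first requirement has probability at least $c(\nu/n)^N/t$ and is independent of the other two. The second has probability at least $e^{-H(s)}$.

Since $P(U_1\notin L_s)\ge e^{-s/n}$, (A.1) shows that the conditional mean of $F_I$ given the second requirement is at most

$$C\nu s^Ce^{-s+s/n}\le\tfrac12e^{-(1-\varepsilon)s}.$$

Here we used $s\ge c\nu$ and took $n$ large. By Markov's inequality, the third requirement has conditional probability at least $1/2$. Summing over $I$,

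$$P\Big(\bigcup_I\mathcal F_I\Big)\ge c\,t^{-1}e^{-H(s)}.$$

On $\mathcal F_I$ the $N$ selected points have $k_i\ge e^{-1}$ and $\Lambda\le Ct$. So $\Gamma$ is invertible and $\|\Gamma^{-1}\|\le Ct^2$. Applying polynomial reproduction to their Lagrange polynomial $\ell_1$ gives

$$w_{i_1}=\ell_1(0)-\sum_{i\notin I}w_i\ell_1(U_i).$$

The sum has modulus at most $Ct^3F_I\le Cte^{-\varepsilon s}$, whereas $|\ell_1(0)|\ge ct$. Thus $|w_{i_1}|\ge ct/2$ for large $n$.

Since $\sigma^2(X_{i_1})\ge c$, the conditional variance on $\mathcal F_I$ is at least $ct^2$. Therefore

$$\operatorname{Var}\{\hat m(x)\}\ge cte^{-H(s)}\ge ce^{(1/2-\varepsilon-\rho)s}=ce^{\varepsilon s}.$$

This is (A.11), and Theorem 1 is proved. ∎
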